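# Punishment and local feedback in a spatial commons: an exact phase diagram when neighbors pool their experience

Claude

*Autonomous unpublished manuscript*

## Abstract

A fine on over-harvesting can sustain a renewable resource in a well-mixed population. In space this is less clear, because a locally exhausted resource must return from elsewhere. We place the feedback-evolving game of Chen and Szolnoki on the lattice $\mathbb Z^d$. Patches are emptied and recolonized at random, and their users follow local replicator dynamics. When neighbors pool their payoff experience, we prove two results for every dimension and every speed of adaptation. First, any positive fine sustains the resource if and only if the resource survives under full cooperation. Second, apart from two boundary values of the fine, the long-run average stock equals the ratio of the expected fine to the temptation, truncated to lie between the all-defector and all-cooperator stocks. When neighbors copy behavior instead, slow adaptation gives the same survival threshold. Fast adaptation then destroys the resource if the defectors' harvest rate exceeds the growth rate and the expected fine is below the temptation. This can happen even where the well-mixed model predicts sustainable full cooperation.

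## Author summary

Most models of the commons describe a resource by one number, which can recover from any positive level. Real stocks disappear locally, and restraint that comes afterwards cannot bring them back. We study a model with this feature. If communities learn from shared experience, an empty region builds up enough restraint to be recolonized, however small the fine. Over an explicit range of fines, the regulator then determines the average stock without knowing the exact growth rate. If communities copy their neighbors and adapt quickly, defection can travel with the resource and eliminate it.

## Introduction

The users of a common resource change its state, and its state changes their incentives [1–3]. Chen and Szolnoki [4] asked when inspection and punishment make this loop sustainable. With the stock $y$ measured relative to the carrying capacity and $x$ the fraction of cooperators, their model is

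$$\dot x=\omega x(1-x)(\theta-y),\qquad \dot y=ry(1-y)-h(x)y,\qquad h(x)=e_Cx+e_D(1-x).\tag{1}$$

Here $r$ is the growth rate, $e_C<e_D$ are the harvest rates of cooperators and defectors, and $\omega$ is the speed of adaptation. The parameter $\theta$ is the expected fine divided by the temptation to defect.

Their stability analysis shows that no fine helps when $r<e_C$. When $r>e_C$, the stable stock is the median of $(1-e_D/r)^+$, $\theta$ and $1-e_C/r$. They left open the effect of the relative speed of the two dynamics, and the case of a structured population with local interactions and local feedback.

Spatial feedback games have since been studied by simulation [5] and through partial differential equations [6]. Demographic noise in the resource has been analyzed in well-mixed populations [7]. Combining space with a discrete resource raises a further difficulty: a larger stock provokes more defection, so the system is not monotone. Coexistence proofs for such systems commonly need long-range interaction or rapid stirring [8], or restricted parameters, as in host–pathogen models [9].

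The closest precedent for our argument is due to Durrett and Neuhauser [10]. They proved that a supercritical planar epidemic persists for any positive regrowth rate. We share their starting observation that an environment recovers wherever activity is scarce. In our setting, however, the unfavorable environment itself spreads, and its recovery time is unbounded.

In this work we determine the survival threshold and the long-run stock of a nearest-neighbor version of (1) in which neighbors pool their experience. No parameter has to be small or large. We also show that a second rule of social learning, with the same well-mixed equation, has the same threshold at low speed but can collapse at high speed. We know of no earlier exact phase diagram for a feedback-evolving game with a local stochastic resource.

## Materials and methods

Each site $i\in\mathbb Z^d$, $d\ge1$, is a patch that is *stocked* ($\eta(i,t)=1$) or *empty* ($\eta(i,t)=0$). An empty patch becomes stocked at rate $r/2d$ per stocked nearest neighbor. A stocked patch is emptied at rate $h(x(i,t))$, where $x(i,t)$ is the fraction of cooperators among its users. One may also read $x(i,t)$ as the mixed strategy of a single user.

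As in [4], a cooperator earns $b_m\eta$. A defector earns $(1+\alpha)b_m\eta$ and pays a fine $\beta$ with probability $p$. The payoff advantage of cooperation is therefore proportional to $\theta-\eta$, where

$$\theta=\frac{p\beta}{\alpha b_m}.$$

Write $u=\log\frac{x}{1-x}$ and $\Delta f(i)=\sum_{j\sim i}(f(j)-f(i))$. Under replicator dynamics, $u$ accumulates the payoff advantage of cooperation. We consider two ways for neighbors to interact:

$$\partial_tu=\omega(\theta-\eta)+\kappa\Delta u,\tag{P}$$

$$\partial_tx=\omega x(1-x)(\theta-\eta)+\kappa\Delta x.\tag{C}$$

Under *pooling* (P), neighbors average their accumulated experience, as in logarithmic opinion pooling [11]. Under *copying* (C), users adopt their neighbors' behavior. Both rules give (1) when the fields are replaced by spatially constant averages.

All parameters are positive. The initial values $u(i,0)$ are deterministic and bounded. Unless stated otherwise, patches are initially stocked independently, each with probability at least some $y_0>0$.

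With a constant harvest rate $\bar h$, the resource is a contact process [12]. Let $\rho(\bar h)$ be the density of its upper invariant measure. There is a constant $\lambda_c=\lambda_c(d)\in(1,\infty)$ such that $\rho(\bar h)>0$ exactly when $r>\lambda_c\bar h$. The function $\rho$ is continuous, and strictly decreasing where positive [12,13]. Put

$$y_C=\rho(e_C),\qquad y_D=\rho(e_D).$$

Distances are in the supremum norm, and $B(i,L)$ is the box of radius $L$ around $i$. We write $\bar y_{L,T}$ for the average of $\eta$ over $B(0,L)\times[0,T]$.

## Results

All proofs are given in the SI Text.

### Long-run states of the spatial system

**Theorem 1 (survival threshold).**

(a) If $r\le\lambda_ce_C$, then $\mathbb P(\eta(i,t)=1)\to0$ under either rule, for every fine and speed.

(b) If $r>\lambda_ce_C$, there is $\omega_0=\omega_0(d,r,e_C,\kappa)>0$ with the following property. Assume (P) with any $\omega$, or (C) with $\omega\le\omega_0$. Then, for every $\theta>0$, every $e_D>e_C$ and every $k$,

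$$\inf_{i,t}\mathbb P(\eta(i,t)=1)>0,\qquad \sup_{i,t}\mathbb P\big(B(i,L)\text{ is empty at time }t\big)=O(L^{-k}).$$

Under the same assumptions, a resource started from one stocked patch survives forever with positive probability.

**Theorem 2 (phase diagram).** Assume (P) and $r>\lambda_ce_C$, with any $\omega,\kappa>0$.

(a) If $\theta>y_C$, then $x(i,t)\to1$ in probability, and $\eta(\cdot,t)$ converges in law to the upper invariant measure for the harvest rate $e_C$.

(b) If $\theta<y_D$, then $x(i,t)\to0$ in probability, and $\eta(\cdot,t)$ converges in law to the upper invariant measure for the harvest rate $e_D$.

(c) If $y_D<\theta<y_C$, the strategies coexist, in the sense that $\sup_{i,t}\mathbb E|u(i,t)|^k<\infty$ for every $k$. Moreover, for some constant $C$ and all $L,T\ge1$,

$$\mathbb E\left|\bar y_{L,T}-\frac{p\beta}{\alpha b_m}\right|\le C\left(\frac1L+\frac1T\right).$$

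**Theorem 3 (cooperation level).** Let $y_D<\theta<y_C$, and let $x^*$ solve $\rho(h(x^*))=\theta$. Under (C) with $\omega\le\omega_0$, the strategies coexist in the sense of Theorem 2(c). Under either rule,

$$\lim_{\omega\to0}\limsup_{t\to\infty}\sup_i\mathbb E|x(i,t)-x^*|=0,\qquad \lim_{\omega\to0}\limsup_{L,T\to\infty}\mathbb E|\bar y_{L,T}-\theta|=0.$$

The value $\theta$ comes from Volterra's averaging principle [14], applied to (P). The work lies in showing that $u$ stays of bounded size, which requires ruling out large empty regions.

To do this, we choose a target inside an empty region and consider the stocked point closest to it, with a small penalty for elapsed time. The recent past near this point contains an empty space-time cone, so its users cooperate almost perfectly. The resource can then move still closer to the target. Once this advance has started, it stops only near the target.

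The theorems distinguish three ranges of the growth rate.

#### Slow growth

For $r\le\lambda_ce_C$, no punishment prevents depletion. Since $\lambda_c>1$, this range is strictly larger than in the well-mixed model.

#### Moderate growth

For $\lambda_ce_C<r\le\lambda_ce_D$ we have $y_D=0<y_C$. Under pooling, an arbitrarily small fine sustains the resource. The stock is exactly proportional to the fine for $\theta<y_C$, and cooperation takes over for $\theta>y_C$.

If first $\omega\to0$ and then $\theta\to0$, Theorem 3 gives $r/h(x^*)\to\lambda_c$. Slow adaptation under a weak fine thus brings the resource to its critical point, an instance of the feedback mechanism reviewed in [15].

#### Rapid growth

For $r>\lambda_ce_D$, the resource survives any behavior. Under pooling, fines with $\theta<y_D$ have no long-run effect. Larger fines lead first to coexistence and then to full cooperation.

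### Collapse under fast copying

The restriction on the speed under (C) cannot be removed.

**Theorem 4.** Assume (C), $r<e_D$ and $\theta<1$, and fix $\kappa>0$. For every sufficiently large $\omega$, there are $C,c>0$ with $\sup_i\mathbb P(\eta(i,t)=1)\le Ce^{-ct}$.

For example, take $\lambda_ce_C<r<e_D$ and $1-e_C/r<\theta<1$. Equation (1) predicts a sustainable, fully cooperative state at every speed. On the lattice, the resource survives under pooling and under slow copying, but dies out under fast copying.

## Discussion

Under pooling, the phase diagram of [4] holds in space after one substitution: the stock $(1-\bar h/r)^+$ is replaced by $\rho(\bar h)$. Within the coexistence phase, the average stock does not depend on the growth rate, the dimension or the speed of adaptation. This resembles Weitzman's argument for landing fees under uncertain recruitment [16]. Here the result arises from local learning despite recurrent local extinction.

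The well-mixed equation cannot tell the two learning rules apart, yet they can have opposite outcomes. Under pooling, a long period of scarcity takes a long period of abundance to undo. Under copying, a few defectors are always present next to a stocked patch, and fast selection multiplies them as soon as the resource arrives.

Several questions remain open. Theorem 2 does not cover $\theta=y_C$ or $\theta=y_D$. We do not know whether copying has a single critical speed. Our strategies are continuous fractions, so random fixation in small communities is not included.

## Supporting Information

SI Text, following the references, contains the proofs of Theorems 1–4.

---

# SI Text

## 1. Construction and known estimates

We use Harris's graphical construction [12], extended to all real times. Place *arrows* on each directed edge at rate $r/2d$. Place *marks* at each site at rate $e_D$, with independent labels uniform on $[0,e_D]$. A mark at $(i,t)$ is *effective* if its label is at most $h(x(i,t))$.

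A *path* moves forward in time and may jump along arrows. It is *$\bar h$-open* if it meets no mark with label at most $\bar h$. It is *live* if it starts at a stocked point and meets no effective mark. A point is stocked exactly when a live path from time $0$ reaches it. The earlier points of such a path are its *ancestors*. Every live path is $e_C$-open.

An adapted field $x$ determines $\eta$ in this way, and $\eta$ determines $x$ through (P) or (C). On bounded time intervals, each of $\sup_i\mathbb P(\eta\ne\eta')$ and $\sup_i\mathbb E|x-x'|$ is at most a constant times the time integral of the other. Picard iteration therefore gives a unique adapted solution, which is Markov. Comparison with spatially constant solutions gives $|u(i,t)|\le\sup|u(\cdot,0)|+\omega(1+\theta)t$.

Suppose $\rho(\bar h)>0$. Let $\xi_t^A$ be the set reached at time $t$ by $\bar h$-open paths from $A\times\{0\}$. We use the following facts.

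**(F1)** [12, Theorem I.2.30] The process $\xi^A$ dies out with probability at most $e^{-c|A|}$. The probability that $\xi^0$ is alive at time $t$ but later dies out is at most $Ce^{-ct}$.

**(F2)** [13,17,18] Except with probability $Ce^{-ct}$, if $\xi^0$ survives forever, then it has visited all of $B(0,ct)$ by time $t$, and $\xi_t^0$ agrees with $\xi_t^{\mathbb Z^d}$ on that box.

**(F3)** There is an integer $V\ge1$ such that, in a given time interval of length $m\ge1$, some path visits both $i$ and the complement of $B(i,Vm)$ with probability at most $Ce^{-m}$. This holds because the expected number of chains of $k$ arrows starting at $i$, or ending at $i$, is at most $2(rm)^k/k!$.

The same facts hold backward in time. Let $\zeta^{\bar h}(j,t)$ indicate that an $\bar h$-open path from time $-\infty$ reaches $(j,t)$. This field has the upper invariant law at each time. Its density $\rho(\bar h)$ is also the survival probability of $\xi^0$.

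**Conventions.** In Sections 2–6, constants do not depend on $\omega$, on the site or on the time. A quantity is *negligible* in $L$ if it is $O(L^{-k})$ for every $k$.

A bound at scale $L$ and time $t$ holds *after the transient* if it holds whenever $L+t\ge t_0$, where $t_0$ may depend on $\omega$ and $\sup|u(\cdot,0)|$. For fixed $\omega$, such a bound holds at all times with larger constants.

Let $X$ be an independent random walk with generator $\kappa\Delta$ and transition kernel $p_\sigma$. The symbols $P_z,E_z$ refer only to this walk, started at $z$. Define

$$\langle f\rangle_{z,s,S}=\frac1S\int_0^SE_zf(X_\sigma,s-\sigma)\,d\sigma .$$

Since $\|p_\sigma-p_{\sigma'}\|_1\le4d\kappa|\sigma-\sigma'|$, this average is Lipschitz in $(s,S)$, uniformly over $|f|\le1$ and $S\ge1$.

For $\rho(\bar h)>0$ and $\delta>0$,

$$\mathbb P\big(|\langle\zeta^{\bar h}\rangle_{z,s,S}-\rho(\bar h)|\ge\delta\big)\ \text{is negligible in }S.\tag{S1}$$

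To see this, replace infinite backward paths by paths of duration $\sqrt S$. By (F1), the mean error is at most $Ce^{-c\sqrt S}$. Then cut the time interval into slices of length $\sqrt S$. The even slices are independent, as are the odd ones, so Hoeffding's inequality applies.

## 2. A lower bound on cooperation

Fix a level $\bar x\in(0,1)$. We use two choices of $(v,g,f)$:

- the *debt*: $v=\omega^{-1}\log(\bar x/x)$, with $g=1-x$ and $f=\eta-\theta$;
- the *credit*, for $\theta<1$: $v=\omega^{-1}\log\frac{1-\bar x}{1-x}$, with $g=x$ and $f=\theta-\eta$.

Both $\log x$ and $\log(1-x)$ are concave functions of $x$, and also of $u$. Hence, under either rule and for either choice,

$$\partial_tv\le\kappa\Delta v+gf,\qquad gf\le1.\tag{S2}$$

The next lemma uses a penalized maximum, a standard device for parabolic equations.

**Lemma 1.** For every $\delta>0$ there is $\epsilon\in(0,1/4)$ with the following property. Suppose $v(i,t)>K\ge1$ and $K+\epsilon t>4\sup v(\cdot,0)^+$. Then there is $(z,s)$ with $s\le t$ such that

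$$H:=v(z,s)\ge K+\epsilon(|z-i|+t-s),\qquad s\ge H/2.$$

Moreover, for $0<S\le\epsilon H$:

(a) $\langle f\rangle_{z,s,S}\ge-\delta$;

(b) $P_z\big(v(X_\sigma,s-\sigma)\le0\text{ for some }\sigma\le2S\big)\le4S/H$.

*Proof.* Let $(z,s)$ maximize $v(z,s)-\epsilon(|z-i|+t-s)$ over $\mathbb Z^d\times[0,t]$. This gives the first inequality. By (S2), $H\le\sup v(\cdot,0)^++s$. If $s<H/2$, then

$$K+\epsilon t\le H+\epsilon s\le2H\le4\sup v(\cdot,0)^+,$$

contrary to the assumption.

Let $J_\sigma$ count the jumps of $X$, and take $\epsilon(2d\kappa+1)\le1$. By maximality,

$$w_\sigma=H+\epsilon(J_\sigma+\sigma)-v(X_\sigma,s-\sigma)$$

is nonnegative, and $w_0=0$. By (S2), its drift is at most $\epsilon(2d\kappa+1)+gf\le2$. Stopping $w$ when it reaches $H$ proves (b). Taking expectations gives

$$\langle gf\rangle_{z,s,S}\ge-\epsilon(2d\kappa+1),\qquad E_z|v(X_\sigma,s-\sigma)-H|\le3\sigma.$$

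For either choice, $g=1-ae^{-\omega v}$ with a constant $a\in(0,1)$. This function of $v$ has derivative at most $2/H$ on $[H/2,\infty)$. As $0\le g\le1$, it follows that $|g-g(z,s)|\le2|v-H|/H$ everywhere. Therefore $g(z,s)\langle f\rangle_{z,s,S}\ge-C\epsilon$. Since $g(z,s)\ge1-a$, part (a) holds for small $\epsilon$. ∎

**Lemma 2.** Suppose $\rho(h(\bar x))<\theta$, and let $v$ be the debt. After the transient, and for any initial resource configuration,

$$\mathbb P\Big(\sup_{t\le t'\le t+1}v(i,t')>K\Big)\le Ce^{-cK^{3/2}}.$$

*Proof.* Put $\bar h=h(\bar x)$ and $5\delta=\theta-\rho(\bar h)$. Let $Y(j,a)$ indicate that some path followed backward from $(j,a)$ leaves $B(j,m)\times(a-m,a]$, and until then meets no mark with label at most $\bar h$ at times before $a-1/m$.

With probability $1-O(1/m)$, no mark or arrow occurs at $j$ during $[a-1/m,a]$. Hence $\mathbb EY\to\rho(\bar h)$ as $m\to\infty$. Fix $m$ with $\mathbb EY\le\rho(\bar h)+\delta$.

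Call $(j,a)$ *tainted* if $v\le0$ somewhere in $B(j,m)\times[a-m,a-1/m]$. Where $v>0$, every mark with label at most $\bar h$ is effective. Thus a stocked, untainted point with $a\ge m$ has $Y=1$. From a tainted point, the backward walk hits $\{v\le0\}$ within time $m$ with probability at least some $c_m>0$.

Suppose the event in the lemma occurs, with $K$ large. Apply Lemma 1 with $S=\lfloor\epsilon'H\rfloor$, where $\epsilon'=\min(\epsilon,c_m\delta/4)$. By part (b) and the Markov property of $X$, tainted points have weight at most $\delta$ in $\langle\cdot\rangle_{z,s,S}$. By part (a),

$$\langle Y\rangle_{z,s,S}\ge\theta-2\delta\ge\mathbb EY+2\delta.$$

For fixed $(z,s,S)$, split this average into cells consisting of one site and one unit of time. Since $\max_jp_\sigma(z,j)\le C(1+\sigma)^{-1/2}$, the squared weights of the cells sum to at most $CS^{-3/2}$. The field $Y$ has finite range of dependence, so the cells form boundedly many independent families. Hoeffding's inequality gives

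$$\mathbb P\big(\langle Y\rangle_{z,s,S}\ge\mathbb EY+\delta\big)\le Ce^{-cS^{3/2}}.$$

By the Lipschitz property, it suffices to consider $s$ in a fixed fine grid. For each $S$ there are $O(S^{d+1})$ possible pairs $(z,s)$. Summing over $S\ge\lfloor\epsilon'K\rfloor$ completes the proof. ∎

## 3. Cooperation at the tip of an empty cone

In Sections 3–7, except in the proof of Theorem 1(a), assume $y_C>0$. Fix $\gamma\in(0,1/2)$ with $4\gamma$ at most the speed $c$ in (F2) for $\bar h=e_C$. The random time

$$\Lambda=\sup\{\sigma:|X_\sigma-X_0|\ge\gamma\sigma/4\}$$

has an exponential tail. Choose $\omega_0\in(0,1]$ with $Ee^{2\omega_0\Lambda}<\infty$. This choice depends only on $d,r,e_C,\kappa$. In these sections we assume (P), or (C) with $\omega\le\omega_0$.

In Sections 3 and 4 we also assume $\theta>y_D$. Fix $x_1\in(0,1)$ with $0<\rho(h(x_1))<\theta$, and let $v$ be the debt at level $x_1$.

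**Lemma 3.** Let $T$ be large and $t\ge T$. Suppose that

$$v(j,t-T)\le(T+|j-i|)^{0.8}\quad\text{for all }j,\tag{S3}$$

and that the cone $\{(j,s):t-T\le s\le t,\ |j-i|<\gamma(t-s)\}$ contains no stocked point. Then $1-x\le Ce^{-c\omega T}$ on the window $B(i,T^{0.8})\times[t-T^{0.8},t+T^{0.8}]$.

*Proof.* Run the walk backward from a point $(j,s)$ of the window. For $\sigma>\max(\Lambda,T^{0.9})$, and until time $t-T$, it lies in the narrower cone of slope $\gamma/2$.

Under (P), use $u\ge\log x=\log x_1-\omega v$ at time $t-T$. Duhamel's formula gives

$$u(j,s)\ge\log x_1+\omega\big(\theta T-O(T^{0.9})\big).$$

The claim follows from $1-x\le e^{-u}$.

Under (C), first take $(j',s')$ in the narrower cone with $s'\ge t-T/2$. The backward walk from this point lies in the full cone for $\sigma>\Lambda$. Stop it when $v\le0$ or when it reaches time $t-T$. Before it stops, $gf\le\eta-\theta(1-x_1)$. By (S2) and (S3),

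$$v(j',s')\le E\Lambda+E_{j'}\Big[(T+|X_{s'-t+T}-i|)^{0.8}-\tfrac12\theta(1-x_1)T\Big]^+\le E\Lambda+1.$$

Since $\omega\le1$, there is therefore $b\in(0,1)$ with $x(\eta-\theta)\le-b$ at all such points with $s'<t$.

Now $q=1-x$ solves $\partial_tq=\kappa\Delta q+\omega x(\eta-\theta)q$, and $x(\eta-\theta)\le1$ everywhere. The Feynman–Kac formula over a time $T/3$ gives

$$q(j,s)\le e^{-\omega bT/3+2\omega T^{0.9}}Ee^{2\omega\Lambda}\le Ce^{-c\omega T}.\qquad∎$$

Call a region *clean* if all its effective marks have labels at most $e_C$. A *$T$-mark* is a mark with label in $(e_C,e_C+\exp(-T^{1/10})]$. If $\omega\ge T^{-8/9}$ in Lemma 3, then every part of the window that contains no $T$-mark is clean.

## 4. Refilling an empty region

In this section "open" means $e_C$-open. For a large integer $m$, call $(i,s)$ *$m$-regular* if both of the following hold.

**(R1)** Every path that visits $i$ during $[s,s+m]$ stays in $B(i,Vm)$ during that interval.

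**(R2)** If $(i,s)$ starts an open path of duration $m$, then open paths from $(i,s)$ inside $B(i,m^2)$ reach at least $c_0m$ sites at time $s+m$, and visit all of $B(i,8Vm)$ by time $s+2Vm/\gamma$.

For small $c_0>0$, regularity fails with probability at most $Ce^{-cm}$. Apart from the count, this is immediate from (F1)–(F3). For the count, a process with $k$ sites dies within one unit of time with probability at least $e^{-Ck}$. Hence (F1) gives $\mathbb P(0<|\xi_m^0|<c_0m)\le Ce^{Cc_0m-cm}$.

Regularity depends only on the arrows and marks in $B(i,m^2+1)\times[s,s+m^2]$.

Given a target $z$, a starting time $\tau$ and $\nu\in\{\gamma,2\gamma\}$, put

$$\Phi(j,t)=|j-z|+\nu(t-\tau).$$

If a site is stocked at time $\tau$, then $\Phi$ attains its minimum over the stocked points with $t\ge\tau$.

**Lemma 4.** Let $m$ be large.

(a) Let $(i,s)$ be stocked and $m$-regular, and let it start an open path of duration $m$. Suppose $B(i,m^2)\times[s,s+m^2]$ is clean. Then at least $c_0m$ sites of $B(i,Vm)$ are stocked at time $s+m$. If $|i-z|\ge8Vm$, some later stocked point has $\Phi\le\Phi(i,s)-4Vm$.

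(b) Let $(j,t)$ minimize $\Phi$, with $T=t-\tau\ge m^3$ and $\omega\ge T^{-8/9}$. Assume (S3) with center $j$. Suppose that, for some $s\in[t-2m,t-m]$, all points of $B(j,2Vm)\times\{s,s+m\}$ are $m$-regular and $B(j,2m^2)\times[s,s+m^2]$ contains no $T$-mark. Then $|j-z|<10Vm$, and at least $c_0m$ sites of $B(j,3Vm)$ are stocked at time $s+m$.

*Proof.* (a) The paths in (R2) are live. One of them moves $8Vm$ closer to $z$, at a time penalty of at most $2\gamma\cdot2Vm/\gamma=4Vm$.

(b) By minimality, the cone of Lemma 3 with tip $(j,t)$ contains no stocked point. Since $T^{0.8}\ge m^{2.4}$, the box $B(j,2m^2)\times[s,s+m^2]$ is clean.

Let $(i,s)$ be an ancestor of $(j,t)$. Two applications of (R1) give $|i-j|\le2Vm$, so $\Phi(i,s)\le\Phi(j,t)+2Vm$. The ancestral path is open, so (a) applies and gives the count. If $|j-z|\ge10Vm$, part (a) would contradict minimality. ∎

### Scales

Let $L$ be large, put $\ell=\log L$, and assume $\omega\ge\ell^{-0.8}$. Set

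$$T_0=\lceil\ell^{0.9}\rceil,\qquad R_0=\lceil\ell^{21}\rceil,\qquad M=\lceil2R_0/\gamma\rceil,$$

$$m_0=\lfloor T_0^{1/3}\rfloor,\qquad m_1=\lceil\ell^2\rceil,\qquad m_2=\lceil L^{1/10}/c_0\rceil.$$

Then $\omega\ge T^{-8/9}$ for every $T\ge T_0$.

Fix an integer $t_*\ge0$ and let $Q=B(0,L^2)\times[t_*,t_*+L^2]$. Let $\Omega$ be the event that:

- all points of $Q$ with integer time are $m_1$-regular and $m_2$-regular;
- $Q$ contains no $\ell^{20}$-mark;
- for all $j$ and all $s\in[t_*,t_*+L^2]$,

$$v(j,s)\le\big(T_0+\operatorname{dist}(j,B(0,L^2))\big)^{0.8}.\tag{S4}$$

After the transient, $\mathbb P(\Omega^c)$ is negligible in $L$. For (S4) this follows from Lemma 2, because $T_0^{1.2}\ge\ell^{1.08}$. That estimate does not use the lower bound on $\omega$. Condition (S4) supplies (S3) in every application below.

### Launches

Lemma 4(b) requires the minimum to occur sufficiently late. We force this by a local event.

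Given $i_0,z$ with $R=|z-i_0|\ge R_0$, obtain $z'-i_0$ by truncating each coordinate of $z-i_0$ to $[-R_0,R_0]$. Obtain $i_1-i_0$ in the same way with $D=5VT_0$ in place of $R_0$. Then

$$|z-z'|=R-R_0,\qquad |z'-i_0|=R_0,\qquad |z'-i_1|=R_0-D.$$

The *route* is the shortest lattice path from $i_0$ to $i_1$ that changes the coordinates in order.

Measure time from $\tau$, and put $t_1=T_0+1$. The *launch* from $(i_0,\tau)$ toward $z$ succeeds if the following three events occur.

**(E1)** There is no mark at $i_0$ during $(0,T_0]$, and none on the route during $(T_0,t_1]$. During $(T_0,t_1]$, the only arrows from sites of the route are one along each of its edges, occurring in order.

**(E2)** Delete all arrows from sites of the route during $(T_0,t_1]$. Every remaining path in $[0,t_1]$ that ends in $B(z',R_0)$ stays within $2VT_0$ of its endpoint.

**(E3)** The point $(i_1,t_1)$ starts an open path of duration $m_0$. The box $B(z',2R_0)\times[t_1,R_0/\gamma]$ contains no $T_0$-mark, and all its points with integer time are $m_0$-regular.

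These events are independent. Their probabilities are at least $e^{-CT_0\log T_0}$, $1-o(1)$ and $y_C-o(1)$, respectively. A launch therefore succeeds with probability at least $L^{-o(1)}$. Its success depends only on the arrows and marks in $B(i_0,4R_0)\times(\tau,\tau+M]$.

**Lemma 5.** Assume $\Omega$. Let $\tau\in[t_*,t_*+L]$ and $z\in B(0,3L)$. Let $i_0$ be a nearest stocked site to $z$ at time $\tau$, with $R=|z-i_0|\in[R_0,4L]$. Suppose the launch succeeds.

Then some site of $B(z,10Vm_1)$ is stocked at a time in $[\tau+R/(2V),\tau+R/\gamma]$. If $R\ge L^{1/2}$, then at least $L^{1/10}$ sites of $B(z,L/2)$ are stocked at some integer time in $(\tau,\tau+R/\gamma]$.

*Proof.* Measure time from $\tau$. We first reach $z'$ and then $z$.

*Reaching $z'$.* Let $\Phi'(j,t)=|j-z'|+2\gamma t$. By (E1), the point $(i_1,t_1)$ is stocked. Put

$$\Phi_1=\Phi'(i_1,t_1)=R_0-D+2\gamma t_1.$$

At time $0$, every stocked site is at distance at least $R_0$ from $z'$. A path that uses an arrow in (E1) stays on the route until $t_1$. By (E2), a stocked point with time at most $t_1$ therefore either lies on the route after time $T_0$, or has $|j-z'|\ge R_0-2VT_0$. In both cases $\Phi'\ge\Phi_1-2\gamma$. By (R1) and (E3), all stocked points up to time $t_1+2m_0$ have

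$$\Phi'\ge\Phi_1-2\gamma-2Vm_0.$$

The same distance bound shows that the cone with tip $(i_1,T_0)$ and height $T_0$ is empty. By Lemma 3 and (E3), Lemma 4(a) applies at $(i_1,t_1)$. It produces a stocked point with $\Phi'\le\Phi_1-4Vm_0$.

The minimum of $\Phi'$ is thus attained after time $t_1+2m_0$. Since $\Phi'(i_0,0)=R_0$, it is attained in $B(z',R_0)$ by time $R_0/(2\gamma)$. Lemma 4(b), with $m=m_0$ and $s=\lfloor t\rfloor-m_0$, places the minimizer within $10Vm_0$ of $z'$.

*Reaching $z$.* Let $(j,t)$ minimize $\Phi(j,t)=|j-z|+\gamma t$. The point just found gives

$$\Phi(j,t)\le R-R_0+10Vm_0+R_0/2\le R-R_0/3.$$

In particular, $t\le R/\gamma$. Following ancestors with (R1) at scale $m_1$ gives

$$|j-z|\ge R-V(t+2m_1).\tag{S5}$$

Hence $t\ge R_0/(3V)-2m_1\ge\ell^{20}$. On $\Omega$, Lemma 4(b) applies with $m=m_1$, using the integer times of the original clock. It gives $|j-z|<10Vm_1$, and then (S5) gives $t\ge R/(2V)$.

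If $R\ge L^{1/2}$, then $t\ge m_2^3$. Applying Lemma 4(b) with $m=m_2$ gives the count. ∎

## 5. Persistence and the proof of Theorem 1

We now allow every $\theta>0$ and drop the lower bound on $\omega$. Let $N(j,L,t)$ count the stocked sites of $B(j,L)$ at time $t$. An integer $t\ge0$ is *$L$-good* for $j$ if $N(j,L,t)\ge L^{1/10}$.

**Proposition 6.** There is a constant $A$ such that, after the transient, the following event has probability negligible in $L$:

$$N(j,2L,t_*)\ge\tfrac12L^{1/10},\quad\text{but }(t_*,t_*+AL]\text{ contains no }L\text{-good time for }j.$$

The bound is uniform in $j$, in the integer $t_*$ and in the initial resource configuration.

The hypothesis on $N(j,2L,t_*)$ holds whenever $t_*$ is good at scale $L/2$, $L$ or $2L$.

*Proof.* Take $j=0$. Assume first that $\theta>y_D$ and $\omega\ge\ell^{-0.8}$.

*Step 1: the resource lasts for a power of $L$.* Put $W=2\lfloor L^{1/(40d)}\rfloor$. Among the stocked sites of $B(0,2L)$, choose greedily at least $L^{1/20}$ sites $z_k$ at mutual distances greater than $4W$.

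Let $\tau_k$ be the first time from $t_*$ on at which $B(z_k,W)$ has exactly one stocked site, capped at $t_*+W$. The count changes by one at a time, so this box is nonempty throughout $[t_*,\tau_k]$.

If $\tau_k<t_*+W$, let $i_k$ be the remaining site. Choose a target $z$ with $z-i_k\in\{-W/2,W/2\}^d$ and $B(z,W/2)\subset B(z_k,W)$, and launch toward it. Otherwise, use a dummy launch from $(z_k,\tau_k)$ in the direction $(1,\dots,1)$.

These launches are conditionally independent given the past at $t_*$. To check this, translate and reflect each launch window to a standard position, and choose a nonnegative test function on each. The sum $F$ of the transported functions is predictable. The windows are disjoint, so the integral of $1-e^{-F}$ against the Poisson intensity is a deterministic sum over the windows. The exponential martingale then gives the joint Laplace functional of independent Poisson configurations.

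Thus some launch succeeds, except with negligible probability. If it is a dummy launch, its box stays nonempty until $t_*+W$. Otherwise, on $\Omega$, Lemma 5 gives a stocked point in $B(z_k,W)$ at a time between $t_*+W/(4V)$ and $t_*+CW$. By (R1), its ancestors back to time $t_*$ lie within $CW$ of $z_k$. In both cases, $B(0,3L)$ is nonempty throughout $[t_*,t_*+W/(4V)]$.

*Step 2: this allows many further attempts.* Consider the times $t_*+M,t_*+2M,\dots$ in that interval. There are at least $L^c$ of them.

Suppose such a time is not $L$-good and $B(0,3L)$ is nonempty. The box $B(0,L/2)$ contains at least $cL^{1/2}$ disjoint boxes of radius $L^{1/2}$, so one of them is empty. Its center $z$ is at distance between $L^{1/2}$ and $4L$ from the nearest stocked site. Launch from that site toward $z$.

Each attempt is decided before the next, and succeeds with conditional probability at least $L^{-o(1)}$. The probability that all attempts are made and all fail is negligible. On $\Omega$, a success yields an $L$-good time by Lemma 5. This proves the claim with $A=5/\gamma$.

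*Step 3: the remaining parameters.* Steps 1 and 2 also apply to a contact process with any constant supercritical harvest rate $h'$. For that process, take "open" to mean $h'$-open. Every open path from a stocked point is live, so Lemmas 2 and 3 are not needed.

If $\theta\le y_D$, the resource contains such a process with $h'=e_D$, started at $t_*$.

If $\theta>y_D$ and $\omega<\ell^{-0.8}$, then (S4) gives $x\ge x_1\exp(-2\ell^{-0.08})$ on $Q$. So $h(x)\le h'$ on $Q$ for a fixed $h'$ with $\rho(h')>0$. Start the corresponding contact process from the stocked sites of $B(0,2L)$. By (F3), except with negligible probability, it stays in $Q$ for the required time and is therefore contained in the resource. In both cases the claim follows after increasing $A$. ∎

**Corollary 7.** Let $L$ be a power of two and $a\ge0$. After the transient, the probability that $[a-AL,a]$ contains no $L$-good time for $j$ is negligible in $L$.

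*Proof.* Let $L^*$ be the smallest power of two with $L^*\ge L$ and $4(L^*)^2\ge a$. For each power of two $L'\in[L,L^*]$, exclude the event of Proposition 6 at all nonnegative integer times in $[a-4L'^2,a]$. Also exclude the event that time $0$ is not $L^*$-good. The total excluded probability is negligible in $L$.

The $L^*$-good times then start at $0$ and have gaps at most $AL^*$ until after $a$. This suffices if $L^*=L$.

Otherwise $a>(L^*)^2$. We show by downward induction that the $L'$-good times meet every subinterval of $[a-L'^2,a]$ of length $AL'$. If this holds for $2L'$, there is a $2L'$-good time in $[a-2L'^2,a-L'^2]$. From that time until after $a$, the $L'$-good times have gaps at most $AL'$. ∎

**Proof of Theorem 1.** Live paths are $e_C$-open, so (a) follows from $\rho(e_C)=0$.

For (b), Corollary 7 gives a stocked site in $B(i,L)$ during $[t,t+AL]$, except with negligible probability. By (F3), it has an ancestor in $B(i,L+VAL)$ at time $t$, again except with negligible probability. This proves the bound on empty boxes.

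Now fix $L$ so that $B(i,L)$ is nonempty with probability at least $1/2$ at every time. Any site in this box is joined to $i$ one time unit later by a path without marks, with probability bounded below. This gives the density bound for $t\ge1$. For $t\le1$, the density is at least $y_0e^{-e_D}$.

Finally, start from one patch. For any power of two $L_0$, time $1$ is $L_0$-good with positive probability. Restart the clock there. The bound on $|u|$ at that time does not depend on $L_0$.

If an $L$-good time is at most $2AL$, Proposition 6 gives a later $2L$-good time that is at most $4AL$, unless its exceptional event occurs. For large $L_0$, these exceptional probabilities sum to less than one over all powers of two $L\ge L_0$ and all integer times up to $2AL$. So with positive probability there are arbitrarily late good times. ∎

## 6. An upper bound on cooperation

**Lemma 8.** Let $\bar x\in[0,1)$ and $\bar h=h(\bar x)$, with $\rho(\bar h)>0$. Let $L$ be a power of two and $a\ge L^3$. Let $I(j,a)$ indicate that

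$$\zeta^{\bar h}(j,a)=1,\qquad \eta(j,a)=0,\qquad x\ge\bar x\ \text{ on }B(j,L^3)\times[a-L^3,a].$$

After the transient, $\mathbb EI(j,a)$ is negligible in $L$.

*Proof.* Each of the following statements fails with negligible probability, by a union bound over polynomially many points.

By Corollary 7, there is an $L$-good time $s\in[a-2L^2,a-L^2]$ for $j$. By (F1), one of the stocked sites $i\in B(j,L)$ at that time starts an infinite $\bar h$-open path. If $\zeta^{\bar h}(j,a)=1$, then (F2) gives an $\bar h$-open path from $(i,s)$ to $(j,a)$. By (F3), this path stays in $B(j,L^3)$.

If $x\ge\bar x$ there, the path is live, and $\eta(j,a)=1$. ∎

**Lemma 9.** Suppose $\bar x\in(0,1)$ and $\rho(h(\bar x))>\theta$, and let $v$ be the credit. After the transient, $\mathbb P(v(i,t)>K)$ is negligible in $K$.

*Proof.* Put $\bar h=h(\bar x)$ and $6\delta=\rho(\bar h)-\theta$. If $v(i,t)>K$ with $K$ large, take $(z,s)$ and $H$ from Lemma 1. Then $s\ge(K+\epsilon t)/3$, so the times used below are after the transient.

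Let $L$ be the largest power of two with $L^{8(d+2)}\le H$, and put $S=L^8$. Choose a constant $G\ge1$ such that $P_z(|X_\sigma-z|>G\sqrt S)\le\delta$ for $\sigma\le S$. By the local central limit theorem,

$$p_\sigma(z,j)\ge cS^{-d/2}>4S/H\qquad\text{for }|j-z|\le2G\sqrt S,\ \ \delta S\le\sigma\le2S.$$

Lemma 1(b) therefore forces $x>\bar x$ throughout $B(z,2G\sqrt S)\times[s-2S,s-\delta S]$.

It follows that $\eta\ge\zeta^{\bar h}-I$ on $B(z,G\sqrt S)\times[s-S,s-\delta S]$. This set has weight at least $1-2\delta$ in $\langle\cdot\rangle_{z,s,S}$. By Lemma 1(a),

$$\langle\zeta^{\bar h}-I\rangle_{z,s,S}\le\theta+3\delta=\rho(\bar h)-3\delta.$$

At a nearby point of a fixed fine time grid, we thus have either $\langle\zeta^{\bar h}\rangle\le\rho(\bar h)-\delta$ or $\langle I\rangle\ge\delta$. The first event is negligible in $L$ by (S1). The second is negligible by Lemma 8 and Markov's inequality.

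For each $L$, only polynomially many sites and grid times are possible. Summing over the powers of two $L\ge cK^{1/(8(d+2))}$ completes the proof. ∎

## 7. Proofs of Theorems 2 and 3

**Theorem 2(c).** Choose $x_1<x^*<x_2$ in $(0,1)$. Let $v_1$ be the debt at level $x_1$ and $v_2$ the credit at level $x_2$. Then

$$|u|\le C+\omega(v_1^++v_2^+).$$

Lemmas 2 and 9 bound all moments of $u$, uniformly in space and time. This argument also applies to (C) with $\omega\le\omega_0$.

Sum (P) over $B=B(0,L)$ and integrate in time:

$$\omega T|B|(\theta-\bar y_{L,T})=\sum_{i\in B}\big(u(i,T)-u(i,0)\big)-\kappa\int_0^T\sum_{i\in B}\Delta u(i,t)\,dt.$$

Only $O(L^{d-1})$ boundary edges contribute to the last sum. Taking absolute expectations proves the estimate.

**Theorem 2(a).** Duhamel's formula gives

$$u(i,t)=E_iu(X_t,0)+\omega t\big(\theta-\langle\eta\rangle_{i,t,t}\big).\tag{S6}$$

By (F1), $\mathbb P(\eta(j,a)>\zeta^{e_C}(j,a))\le Ce^{-ca}$. Together with (S1), this gives $\langle\eta\rangle_{i,t,t}\le y_C+o(1)$ in probability. Since $\theta>y_C$, (S6) shows that $x\to1$ in probability. By the Lipschitz property of the averages, this holds uniformly on space-time windows of fixed size.

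For $\bar x<1$ close to $1$, apply Lemma 8, letting first $t\to\infty$ and then $L\to\infty$. We obtain

$$\mathbb P\big(\eta(j,t)<\zeta^{h(\bar x)}(j,t)\big)\to0.$$

Now let $\bar x\to1$ and use the continuity of $\rho$. It follows that $\mathbb P(\eta(j,t)\ne\zeta^{e_C}(j,t))\to0$ for every $j$, which proves convergence in law.

**Theorem 2(b).** Lemma 8 with $\bar x=0$ gives $\mathbb P(\eta(j,t)<\zeta^{e_D}(j,t))\to0$, uniformly in $j$. By (S1) and (S6), $x\to0$ in probability, uniformly on windows of fixed size.

Fix $\bar h<e_D$ and $m$. With probability tending to one, $h(x)\ge\bar h$ on $B(j,m)\times[t-m,t]$. A stocked point $(j,t)$ then has a backward $\bar h$-open path leaving this box. Letting $m\to\infty$ and then $\bar h\to e_D$ gives

$$\limsup_{t\to\infty}\mathbb P(\eta(j,t)=1)\le y_D.$$

Hence $\mathbb P(\eta(j,t)\ne\zeta^{e_D}(j,t))\to0$.

**Theorem 3.** Coexistence was proved above. The constants in Lemmas 2 and 9 do not depend on $\omega$. Take $K=\omega^{-1/2}$. At large times, with probability $1-O(\sqrt\omega)$,

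$$x_1e^{-\sqrt\omega}\le x(i,t)\le1-(1-x_2)e^{-\sqrt\omega}.$$

Since $x_1$ and $x_2$ can be arbitrarily close to $x^*$, the first limit follows.

Under (P), the second limit is contained in Theorem 2(c). Under (C), summing the equation shows that the average of $x(1-x)(\theta-\eta)$ over $B(0,L)\times[0,T]$ is $O(\omega^{-1}(T^{-1}+L^{-1}))$. Replacing $x(1-x)$ by $x^*(1-x^*)$ gives

$$\limsup_{L,T\to\infty}\mathbb E|\bar y_{L,T}-\theta|\le\frac{\limsup_{t\to\infty}\sup_i\mathbb E|x(i,t)-x^*|}{x^*(1-x^*)}.$$

The right side tends to zero with $\omega$. ∎

## 8. Proof of Theorem 4

Put $q=1-x$. Choose $\bar q\in(0,1)$ with $\bar h=h(1-\bar q)>r$, and let $b=(1-\bar q)(1-\theta)/2$. For large $\omega$, equation (C) gives two inequalities:

- at a stocked site with $q\le\bar q$, we have $\partial_tq\ge b\omega q$;
- for neighbors $j$ and $j'$, we have $\partial_tq(j')\ge-2\omega q(j')+\kappa q(j)$.

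Consider a path from time $0$ with successive holding times $\tau_1,\tau_2,\dots$. Define a function $\psi$ along it, starting from $\psi(0)=\min(\bar q,\inf_jq(j,0))>0$. Between jumps, $\log\psi$ increases at rate $b\omega$ until $\psi$ reaches $\bar q$, where it stays. At jump $l$, multiply $\psi$ by

$$\kappa e^{-3}\min(\tau_l,1/\omega)<1.$$

Along a live path, $q\ge\psi$. Between jumps this follows from the first inequality. At a jump, integrate the second inequality over the preceding interval of length $\min(\tau_l,1/\omega)$. During that interval, $\psi$ is at least $e^{-1}$ times its value just before the jump.

The total time with $\psi<\bar q$ is therefore at most $C+\sum_l\phi(\tau_l)$, where

$$\phi(\tau)=\frac1{b\omega}\log\frac{e^3\max(1/\tau,\omega)}{\kappa}.$$

At all other times, a live path must avoid the marks with labels at most $\bar h$. The function $\psi$ depends only on the jump times, and the marks are independent of the arrows. Counting the paths that end at $(i,t)$ gives

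$$\mathbb P(\eta(i,t)=1)\le C\sum_{k\ge0}r^k\int_{\tau_1+\dots+\tau_k<t}\exp\Big(-\bar ht+\bar h\sum_{l=1}^k\phi(\tau_l)\Big)\,d\tau_1\cdots d\tau_k.$$

Fix $a\in(r,\bar h)$. The right side is at most

$$Ce^{-(\bar h-a)t}\sum_{k\ge0}\Big(r\int_0^\infty e^{-a\tau+\bar h\phi(\tau)}\,d\tau\Big)^k.$$

As $\omega\to\infty$, the factor $e^{\bar h\phi(\tau)}$ tends to $1$ and is bounded by $C(1+\tau^{-1/2})$. By dominated convergence, the expression in parentheses tends to $r/a<1$. The series therefore converges for all large $\omega$. ∎
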